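# The exact range of Gordon's bound for the loss landscape of a high-dimensional Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear classification of two noisy Gaussian clusters when the sample size $n$ and the dimension $d$ diverge at fixed $\alpha=n/d$. Mignacco, Krzakala, Lu and Zdeborová gave a lower bound on the smallest training loss at prescribed norm, overlap and bias. We determine exactly when it can be improved. For convex and non-convex losses alike, it is the true limit if an explicit number $\Lambda$ is at most one, and it falls short by a constant otherwise. For the hinge, the logistic and all other non-increasing convex losses of at most quadratic growth, it is exact everywhere if and only if $\alpha\le2$. These results follow from a necessary and sufficient condition for equality in Gordon's inequality, valid for an arbitrary distribution of the weights.

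## I. Introduction

Exact asymptotics for high-dimensional estimators are often proved in two halves. Gordon's inequality [2] bounds the value of a random optimization problem from below, and convex duality supplies the matching upper bound [3]. Without convexity only the first half survives, and it may or may not give the right answer. We settle this question for the landscape introduced in [1].

The data are
$$
\mathbf x_i=y_i\frac{\mathbf v^*}{\sqrt d}+\sqrt\Delta\,\mathbf z_i,\qquad i=1,\dots,n,
$$
where $\mathbf v^*$ and the $\mathbf z_i$ are independent standard Gaussian vectors in $\mathbb R^d$. The labels are independent signs with $\mathbb P(y_i=1)=\rho$. Let $\mathcal S_{q,m}=\{\mathbf w:\|\mathbf w\|^2=qd,\ \mathbf w\cdot\mathbf v^*=md\}$, with $q>m^2$. The local training loss is
$$
\mathcal L_\lambda(q,m,b)=\min_{\mathbf w\in\mathcal S_{q,m}}\frac1d\sum_{i=1}^n\ell\Big[y_i\Big(\frac{\mathbf x_i\cdot\mathbf w}{\sqrt d}+b\Big)\Big]+\frac{\lambda q}2 .\tag{1}
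$$
Proposition 1 of [1] gives a deterministic lower bound $\mathcal E_\lambda(q,m,b)$ on (1) and shows that the two have the same global minimum. Equality at other points is left undecided. The set $\mathcal S_{q,m}$ is a sphere, so (1) is non-convex even when $\ell$ is convex.

**Contributions and related works —** We show that $\mathcal E_\lambda$ is exact precisely under the replicon condition of de Almeida and Thouless [4]. Statistical physics predicts that the replica-symmetric solution becomes unstable when this condition fails; see [5] for the hinge loss with unstructured data.

The sufficiency of the condition is essentially known. Vilucchio et al. [6] match Gordon's bound with approximate message passing (AMP) in non-convex generalized linear models, and Montanari and Zhou [7] give a related construction for projection pursuit. We adapt that argument. Montanari and Saeed [8] give sufficient conditions for a trivial landscape through the Kac–Rice formula.

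Our main contribution is the converse. Stojnic [9] and Montanari, Zhong and Zhou [10] improved on Gordon's bound for the perceptron with sufficiently negative margin, using exponential moments. That method alone does not reach the replicon threshold. In the Sherrington–Kirkpatrick model the converse is due to Toninelli [11], who used Guerra's replica-symmetry-breaking bound. A variational formula for the perceptron has recently been proved [12], for spherical weights and a bounded potential at positive temperature.

We use no such formula. Our criterion holds directly for minimizers, with side information on samples and coordinates, and for any distribution of the weights. It therefore also applies to non-convex separable penalties. The proof combines the tail comparison behind [9] with Bolthausen's Gaussian conditioning [13], which Ding and Sun [14] also used to sharpen moment bounds. The new step is that equality in Gordon's inequality survives conditioning, because optimal couplings on the line are unique.

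## II. Main theoretical results

### A. Landscape of the training loss

Throughout, $\ell$ is continuous and $0\le\ell(t)\le K(1+t^2)$. Let $Y$ be distributed as a label, let $S$ be an independent standard Gaussian, and put
$$
h=m+bY+\sqrt{\Delta q}\,S,\qquad p(h)=\arg\min_t\Big\{\ell(t)+\frac{(t-h)^2}{2\gamma}\Big\}.
$$
The minimizer is non-decreasing in $h$, hence unique outside a countable set. We call $(q,m,b)$ *admissible* if some $\gamma>0$ solves
$$
\alpha\,\mathbb E(p(h)-h)^2=\Delta(q-m^2).\tag{2}
$$
These are the points at which the formula of [1] is defined. For the logistic loss every point with $q>m^2$ is admissible. With this $\gamma$, set
$$
\mathcal E_\lambda=\alpha\,\mathbb E\,\ell(p(h))+\frac{\lambda q}2,\qquad \Lambda=\alpha\,\mathbb E\big(1-p'(h)\big)^2,\tag{3}
$$
where $\Lambda=\infty$ if $p$ is not locally absolutely continuous.

**Theorem 1 (Range of validity).** *Let $(q,m,b)$ be admissible.*

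1. *If $\Lambda\le1$, then $\mathcal L_\lambda(q,m,b)\to\mathcal E_\lambda(q,m,b)$ in probability.*
2. *If $\Lambda>1$, there is $\delta>0$ such that $\mathbb P\big(\mathcal L_\lambda(q,m,b)\ge\mathcal E_\lambda(q,m,b)+\delta\big)\to1$.*

**Theorem 2 (Margin losses).** *Let $\ell$ be convex, non-increasing and non-constant, and fix any $\Delta>0$ and $\rho\in(0,1)$. If $\alpha\le2$, then $\Lambda\le1$ at every admissible point. If $\alpha>2$, then for every small $\beta>0$ and all sufficiently large $q$, the point $(q,\beta\sqrt q,0)$ is admissible and has $\Lambda>1$.*

### B. Equality in Gordon's inequality

Let $Z$ be an $n\times d$ standard Gaussian matrix. Attach i.i.d. marks $c_i\sim C$ to its rows and $a_j\sim A$ to its columns. The marks are finite-dimensional and square integrable, and the two families and $Z$ are independent.

A *profile* $\Pi$ is a pair of laws, of $(C,U)$ and of $(A,W)$, with $U,W$ real and square integrable. The distance between profiles is the larger of the two quadratic Wasserstein distances $W_2$. The profile of $(\mathbf w,\mathbf u)\in\mathbb R^d\times\mathbb R^n$ consists of the empirical laws of $(c_i,u_i)$ and $(a_j,w_j)$. Let $P_d(\varepsilon)$ be the probability that, for some $\mathbf w$, the profile of $(\mathbf w,Z\mathbf w/\sqrt d)$ is at distance less than $\varepsilon$ from $\Pi$. We call $\Pi$ *attainable* if $\limsup_dP_d(\varepsilon)>0$ for every $\varepsilon>0$.

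Assume $\sigma^2=\mathbb EW^2>0$. Conditional quantile functions give the representations
$$
U=\sigma S+f(C,S),\qquad W=\eta(A,G).\tag{4}
$$
Here $S,G$ are standard Gaussians independent of the marks, and the right-hand sides are non-decreasing in $S$ and $G$. Put $\chi=\mathbb E[G\,\eta(A,G)]$. As we recall below, Gordon's inequality implies that attainable profiles satisfy
$$
\alpha\,\mathbb Ef^2\le\chi^2.\tag{5}
$$
Without marks and with $\eta(G)=G$, this is the Wasserstein bound of [7]. We call $\Pi$ *extremal* if equality holds in (5) and $\chi>0$.

Let $f_k(C)$ and $\eta_k(A)$ be the coefficients of $f$ and $\eta$ in the orthonormal Hermite basis. Define
$$
\Psi(x)=\sum_{k\ge0}\frac{\mathbb Ef_k^2}{\mathbb Ef^2}\,x^k,\qquad
\Theta(x)=\sum_{k\ge0}\frac{\mathbb E\eta_k^2}{\mathbb E\eta^2}\,x^k .
$$
Equivalently, $\Psi(x)=\mathbb E[f(C,S)f(C,S')]/\mathbb Ef^2$ for jointly Gaussian $S,S'$ with correlation $x$, and likewise for $\Theta$. Finally, let
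$$
\Lambda(\Pi)=\Psi'(1)\,\Theta'(1)=\frac{\mathbb E(\partial_Sf)^2}{\mathbb Ef^2}\cdot\frac{\mathbb E(\partial_G\eta)^2}{\mathbb E\eta^2}.\tag{6}
$$
A factor is infinite when there is no square-integrable weak derivative, and $0\cdot\infty=0$.

**Theorem 3 (Cases of equality).** *An extremal profile is attainable if and only if $\Lambda(\Pi)\le1$. In that case $P_d(\varepsilon)\to1$ for every $\varepsilon>0$.*

### C. General penalties

In the mixture model, let $Z$ have rows $y_i\mathbf z_i$, and take $c_i=y_i$ and $a_j=v_j^*$. For a continuous penalty $r$ of at most quadratic growth, put
$$
\mathcal J(\mathbf w,\mathbf u)=\frac1d\sum_i\ell(m+by_i+\sqrt\Delta\,u_i)+\frac1d\sum_jr(w_j).
$$
The local training loss is $\mathcal L=\min_{\mathbf w\in\mathcal S_{q,m}}\mathcal J(\mathbf w,Z\mathbf w/\sqrt d)$. Gordon's auxiliary problem minimizes $\mathcal J$ over the pairs with
$$
\mathbf w\in\mathcal S_{q,m},\qquad\|\mathbf u-\sqrt q\,\mathbf s\|\le\mathbf g\cdot\mathbf w/\sqrt d,\tag{7}
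$$
where $\mathbf s\in\mathbb R^n$ and $\mathbf g\in\mathbb R^d$ are independent standard Gaussian vectors.

Let $\Pi$ be a profile with $\mathbb EW^2=q$ and $\mathbb E[AW]=m$, and let $\mathcal E=\alpha\,\mathbb E\ell(m+bY+\sqrt\Delta\,U)+\mathbb Er(W)$. We say that the auxiliary problem *selects* $\Pi$ if for each $\varepsilon>0$ there is $\delta>0$ with the following property. With probability tending to one, every pair satisfying (7) and $\mathcal J\le\mathcal E+\delta$ has profile within $\varepsilon$ of $\Pi$.

**Proposition 1.** *Suppose that the auxiliary problem selects an extremal profile $\Pi$. Then both conclusions of Theorem 1 hold for $\mathcal L$, $\mathcal E$ and $\Lambda(\Pi)$.*

For the ridge penalty the hypothesis holds at every admissible point (Appendix E). This gives Theorem 1.

## III. Proof sketches

The sufficiency in Theorem 3 is proved by AMP in Appendix D. The necessity rests on two lemmas, proved in Appendices B and C.

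### A. The tails of Gordon's inequality

**Lemma 1.** *An attainable profile satisfies (5). If it is extremal, then also*
$$
\int_0^1\Psi(x)\,dx+\int_0^1\Theta(x)\,dx\ge1.\tag{8}
$$

Gordon's comparison adds an independent standard Gaussian to the original problem. If the two problems have the same value, the lower tail of the auxiliary problem must be at least as heavy as that of this Gaussian. The two integrals are the variances contributed by $\mathbf s$ and $\mathbf g$.

### B. Conditioning

Condition (8) is weaker than $\Lambda\le1$. We strengthen it by revealing the action of $Z$ on the part of $\mathbf w$ that the marks predict, and then the action of $Z^\top$ on the predictable part of $\mathbf u$.

**Lemma 2.** *Let an attainable extremal profile have functions $(\Psi,\Theta)$. Put $t=\Theta(0)$ and $\tau=\Psi(0)$, and assume $t,\tau<1$. Then each of the following pairs also comes from an attainable extremal profile, with enlarged marks:*
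$$
\text{(a)}\ \ \Big(\Psi(t+(1-t)x),\ \frac{\Theta(x)-t}{1-t}\Big),\qquad
\text{(b)}\ \ \Big(\frac{\Psi(x)-\tau}{1-\tau},\ \Theta(\tau+(1-\tau)x)\Big).
$$

*Proof of the necessity in Theorem 3.* Suppose that $\Pi$ is attainable and extremal, with $\Lambda>1$. Define
$$
\Psi_{t,\tau}(x)=\frac{\Psi(t+(1-t)x)-\tau}{1-\tau},\qquad
\Theta_{t,\tau}(x)=\frac{\Theta(\tau+(1-\tau)x)-t}{1-t}.
$$
Applied to this pair, operation (a) replaces $t$ by $\Theta(\tau)$, and operation (b) replaces $\tau$ by $\Psi(t)$. Alternate them, starting from $t=\tau=0$. Then $\tau$ increases to the smallest fixed point $\tau_*$ of $\Psi\circ\Theta$, and $t$ increases to $t_*=\Theta(\tau_*)$.

Since $(\Psi\circ\Theta)'(1)=\Lambda>1$, we have $\tau_*<1$. Since $\Theta$ is not constant, $t_*<1$ as well. Lemma 2 therefore applies at every step, and (8) passes to the limit.

The functions $\Psi_{t_*,\tau_*}$ and $\Theta_{t_*,\tau_*}$ are convex, vanish at $0$ and equal $1$ at $1$, so both lie below the identity. The product of their slopes at $1$ is $\Lambda>1$, so at least one differs from the identity. Their integrals thus add up to less than one, contradicting (8). ∎

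### C. Interpretation from the replica method

The function $\Psi\circ\Theta$ generates a branching process with mean $\Lambda$, and $\tau_*$ is its extinction probability. Gordon's bound fails exactly when this process is supercritical. Heuristically, $t_*$ is the overlap between distinct states, and the proof tests for one step of replica symmetry breaking above that overlap. We do not use this interpretation.

## IV. Consequences of the formulas

**Positive and negative regularization —** For convex $\ell$ we have $0\le p'\le1$. Let
$$
\lambda_{\rm eff}=\frac\Delta\gamma\big(1-\alpha\,\mathbb E[1-p']\big),
$$
which is the ridge strength solving the fixed-point equation for $\gamma$ in Theorem 1 of [1]. Then
$$
\Lambda=1-\frac{\gamma\lambda_{\rm eff}}\Delta-\alpha\,\mathbb E[p'(1-p')].
$$
The bound is thus exact whenever $\lambda_{\rm eff}\ge0$. For the hinge loss $p'\in\{0,1\}$, so the bound fails as soon as $\lambda_{\rm eff}<0$. For the logistic loss $0<p'<1$, and it remains exact for as long as $\gamma\lambda_{\rm eff}\ge-\alpha\Delta\,\mathbb E[p'(1-p')]$.

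**Separability and the value two —** The threshold in Theorem 2 is Cover's capacity for random labels [15]. Unlike the separability threshold $\alpha^*(\Delta,\rho)$ of [1], it depends on neither the noise nor the cluster sizes. For $2<\alpha<\alpha^*$ the data are separable, yet the formula already fails on part of the landscape.

**The square loss —** For $\ell(t)=(1-t)^2/2$, equations (2) and (3) give
$$
\Lambda=\frac{\Delta(q-m^2)}{\Delta q+\mathbb E(1-m-bY)^2}\le1 .
$$
The bound is always exact, and the same computation applies to every quadratic loss.

No other convex loss has this property for all parameters. Monotone losses are excluded by Theorem 2 and reflection. For a loss that is neither monotone nor quadratic, take $\gamma=1$. Then $D(h)=p(h)-h$ changes sign and is not affine. Choose $m$ with $\mathbb ED(m+S)=0$, so that the Gaussian Poincaré inequality gives $\mathbb ED'^2>\mathbb ED^2$. Take $b=0$, $q=1/\Delta$, and $\alpha$ given by (2). Then $\Lambda=(1-\Delta m^2)\,\mathbb ED'^2/\mathbb ED^2>1$ for small $\Delta$.

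**Non-convex losses and penalties —** If $\ell(t)+t^2/(2\gamma)$ is not strictly convex, then $p$ jumps and $\Lambda=\infty$. For a loss with a concave corner, such as the ramp loss, the bound therefore fails at every admissible point. In Proposition 1 the same happens when $\eta$ jumps, unless $f$ depends on the marks alone. This proves an instability that Bouten [16] found within the replica method.

**What remains open —** The gap $\delta$ comes from compactness and is not explicit. We do not compute the limit of (1) when $\Lambda>1$, and we do not treat the points at which (2) has no solution.

## Appendix A: Conventions and standard facts

In Appendices B and C, a quantity is $o(1)$ if for every $\varepsilon'>0$, once $\varepsilon$ is small enough, it is at most $\varepsilon'$ in absolute value with probability tending to one. This is required uniformly over the vectors whose profile is within $\varepsilon$ of $\Pi$. Facts stated for rows also hold for columns.

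**(F1)** Consider the couplings of $(C,U)$ with a standard Gaussian $S$ independent of $C$. The coupling (4) is the unique maximizer of $\mathbb E[SU]$, and hence the unique minimizer of $\mathbb E(U-\sigma S)^2$. This is one-dimensional optimal transport, applied conditionally on $C$.

**(F2)** If $\mathbb E\varphi(C)^2<\infty$, the empirical law of $(c_i,\varphi(c_i),u_i)$ is within $o(1)$ of the law of $(C,\varphi(C),U)$. To see this, approximate $\varphi$ in $L^2$ by a Lipschitz function and apply the law of large numbers to the squared error.

**(F3)** A sequence of laws whose marginals converge in $W_2$ is relatively compact in $W_2$. Moreover, suppose that every neighbourhood of a compact set of profiles is reached by some $(\mathbf w,Z\mathbf w/\sqrt d)$ with probability not tending to zero. Then the set contains an attainable profile, by a finite covering argument.

**(F4)** Let $\mathcal P$ be a closed set of pairs $(\mathbf w,\mathbf u)$ with $\|\mathbf w\|^2=\sigma^2d$, and let $N$ be a standard Gaussian. For $x\ge0$,
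$$
\mathbb P\big(\exists\mathbf w:(\mathbf w,Z\mathbf w/\sqrt d)\in\mathcal P\big)\,\mathbb P(N\ge x)
\le\mathbb P\Big(\exists(\mathbf w,\mathbf u)\in\mathcal P:\|\mathbf u-\sigma\mathbf s\|\le\frac{\mathbf g\cdot\mathbf w}{\sqrt d}-\sigma x\Big).\tag{9}
$$
Indeed, for unit vectors $\boldsymbol\xi$ consider the processes
$$
\boldsymbol\xi\cdot(Z\mathbf w/\sqrt d-\mathbf u)+\sigma N
\qquad\text{and}\qquad
\boldsymbol\xi\cdot(\sigma\mathbf s-\mathbf u)-\mathbf g\cdot\mathbf w/\sqrt d .
$$
They have equal means. Their covariances differ by $(1-\boldsymbol\xi\cdot\boldsymbol\xi')(\sigma^2-\mathbf w\cdot\mathbf w'/d)\ge0$, which vanishes when $\mathbf w=\mathbf w'$. By Gordon's theorem [2], $\min_{\mathcal P}\max_{\boldsymbol\xi}$ of the first stochastically dominates that of the second. This gives (9) for compact $\mathcal P$, and then for closed $\mathcal P$ by exhaustion. We apply it conditionally on the marks.

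## Appendix B: Proof of Lemma 1

**Lemma 3.** *Let $U=T(C,S)$ be square integrable, with $T$ non-decreasing in $S$. Let $\kappa\in\{0,1\}$, $f=T-\kappa S$ and $V=\sum_k\mathbb Ef_k^2/(k+1)$. Let $K_\varepsilon$ be the set of $\mathbf u$ for which the empirical law of $(c_i,u_i)$ is at distance at most $\varepsilon$ from that of $(C,U)$. Put*
$$
F=\max_{\mathbf u\in K_\varepsilon}\mathbf s\cdot\mathbf u-\frac\kappa2\|\mathbf s\|^2-n\Big(\mathbb E[SU]-\frac\kappa2\Big).
$$
*Given $V'>V$, for every sufficiently small $\theta>0$ there is $\varepsilon>0$ such that $\mathbb E_{\mathbf s}e^{\theta F}\le e^{n\theta^2V'/2}$, with probability tending to one over the marks.*

*Proof.* Write $u=u^\flat+u^\sharp$, where $u^\flat$ is $u$ clipped to $[-M,M]$. Both $T^\flat$ and $T^\sharp$ are non-decreasing in $S$.

*The bounded part.* Define
$$
H(c,s)=\int_0^sT^\flat(c,x)\,dx,\qquad J(c,u)=\max_{|x|\le L}\{xu-H(c,x)\}.
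$$
For $|u|\le M$ the map $s\mapsto su-H(c,s)$ is $2M$-Lipschitz, so
$$
su\le H(c,s)+J(c,u)+2M(|s|-L)_+ .
$$
Convexity of $H$ in $s$ gives $J(C,U^\flat)\le SU^\flat-H(C,S)$. On $|u|\le M$, the function $J$ is bounded and $L$-Lipschitz in $u$. Interpolating it on a finite grid in $u$ and using (F2), we obtain $n^{-1}\sum_iJ(c_i,u_i^\flat)=\mathbb EJ(C,U^\flat)+o(1)$. Hence
$$
F\le\sum_iR(c_i,s_i)+F^\sharp+n\,o(1),
$$
where the error does not depend on $\mathbf s$, and
$$
R(c,s)=H(c,s)-\frac{\kappa s^2}2-\mathbb E\Big[H-\frac{\kappa S^2}2\Big]+2M(|s|-L)_+,
\qquad
F^\sharp=\max_{K_\varepsilon}\mathbf s\cdot\mathbf u^\sharp-n\,\mathbb E[SU^\sharp].
$$

*The remainder.* As $d\to\infty$ and then $\varepsilon\to0$, every weak limit of the empirical law of $(c_i,s_i,u_i^\sharp)$ couples $(C,U^\sharp)$ with a Gaussian independent of $C$. The products $s_iu_i^\sharp$ are uniformly integrable, by Cauchy–Schwarz. Thus (F1) gives $\mathbb E_{\mathbf s}F^\sharp\le n\,o(1)$. Moreover, $F^\sharp$ is Lipschitz in $\mathbf s$ with constant $\sqrt n\,(\|U^\sharp\|_{L^2}+\varepsilon)$.

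*Combining the two.* For $\nu>0$, Hölder's inequality and Gaussian concentration give
$$
\frac1n\log\mathbb E_{\mathbf s}e^{\theta F}\le\frac{\mathbb E_C\log\mathbb E_Se^{(1+\nu)\theta R}}{1+\nu}+\Big(1+\frac1\nu\Big)\frac{\theta^2}2\,\mathbb E(U^\sharp)^2+o(1).
$$
As $L\to\infty$, the first term tends to
$$
\tfrac12(1+\nu)\theta^2\,\mathbb E\operatorname{Var}\big(H-\kappa S^2/2\mid C\big)+O(\theta^3).
$$
The expansion is uniform in $C$ because $|H|\le M|S|$.

Integration in $s$ sends the orthonormal Hermite polynomial of degree $k$ to that of degree $k+1$, divided by $\sqrt{k+1}$, up to a constant. The expected variance is therefore $\sum_k\mathbb E(f-T^\sharp)_k^2/(k+1)$. As $M\to\infty$ it tends to $V$, while $\mathbb E(U^\sharp)^2\to0$. It remains to choose, in this order, $\nu$ small, $M$ large, $\theta$ small, $L$ large and $\varepsilon$ small. ∎

*Proof of Lemma 1.* Rescale $(U,W)$ so that $\sigma=1$. Let $\mathcal P$ consist of the pairs with $\|\mathbf w\|^2=d$ and profile at distance at most $\varepsilon$ from $\Pi$. Normalizing a vector whose profile is close to $\Pi$ changes that profile only slightly. So if $\Pi$ is attainable, the first probability in (9), averaged over the marks, does not tend to zero for any $\varepsilon$.

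Let $F_{\rm row}$ be the variable of Lemma 3 for $(C,U)$ and $\kappa=1$. Let $F_{\rm col}$ be its analogue for $(A,W)$, $\mathbf g$ and $\kappa=0$. They are independent given the marks. On $\mathcal P$,
$$
\frac{\|\mathbf u-\mathbf s\|^2}d\ge\alpha\,\mathbb Ef^2-\frac{2F_{\rm row}}d-o(1),\qquad
\frac{\mathbf g\cdot\mathbf w}d\le\chi+\frac{F_{\rm col}}d.\tag{10}
$$
The error here is deterministic. By Lemma 3, the positive parts of $F_{\rm row}/d$ and $F_{\rm col}/d$ are $o(1)$. So (9) with $x=0$ proves (5).

Now let $\Pi$ be extremal, and suppose that $\int\Psi+\int\Theta<\omega<1$. Put $X_1=F_{\rm row}/(\chi d)$ and $X_2=F_{\rm col}/d$. Apply (9) at level $x\sqrt d$, for a small $x>0$. By (10), the event on its right implies
$$
\chi^2-2\chi X_1-o(1)\le\big(\chi+(X_2)_+-x\big)^2.
$$
Either $X_2>2x$, or this yields $X_1+(X_2)_+\ge x-x^2/(2\chi)-o(1)$. For small $\varepsilon$, one of $X_1$, $X_2$ and $X_1+X_2$ is therefore at least $x-x^2/\chi$.

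The constant $V$ of Lemma 3 is $(\chi^2/\alpha)\int\Psi$ for the rows and $\int\Theta$ for the columns. So each of these three variables $X$ satisfies $\mathbb E_{\mathbf s,\mathbf g}\,e^{xdX}\le e^{d\omega x^2/2}$, for typical marks. We apply Markov's inequality and divide by $\mathbb P(N\ge x\sqrt d)=e^{-dx^2/2+O(\log d)}$. The first probability in (9) is then at most
$$
3\exp\Big\{-d\,x^2\Big(\frac{1-\omega}2-\frac x\chi\Big)+O(\log d)\Big\}.
$$
For small $x$ this tends to zero, so $\Pi$ is not attainable. ∎

## Appendix C: Proof of Lemma 2

### 1. Operation (a)

Let $\bar\eta(A)=\mathbb E[W\mid A]$, $\sigma_0^2=\mathbb E\bar\eta^2=t\sigma^2$ and $\sigma_1^2=(1-t)\sigma^2$. We may assume $t>0$. Put $\mathbf e=(\bar\eta(a_j))_j$ and $\hat{\mathbf e}=\mathbf e/\|\mathbf e\|$, taking any unit vector on the negligible event $\mathbf e=0$. With a fresh standard Gaussian $\boldsymbol\zeta\in\mathbb R^n$, set
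$$
\mathbf s^0=Z\hat{\mathbf e},\qquad Z'=Z+(\boldsymbol\zeta-\mathbf s^0)\hat{\mathbf e}^\top .
$$
Then $\mathbf s^0$ and $Z'$ are standard Gaussian, and independent of each other and of the marks. So $Z'$, with row marks $(c_i,s_i^0)$, is a new instance of the setting of Section II B.

Let $(\mathbf w,\mathbf u)$, with $\mathbf u=Z\mathbf w/\sqrt d$, have profile within $\varepsilon$ of $\Pi$. Put $\mathbf w'=\mathbf w-\mathbf e$. By (F2), $\mathbf e\cdot\mathbf w'/d=o(1)$, and hence
$$
\big\|Z'\mathbf w'/\sqrt d-(\mathbf u-\sigma_0\mathbf s^0)\big\|=\sqrt n\,o(1).
$$
By (F3), there is a coupling of $(C,U)$ with a standard Gaussian $S_0$, independent of $C$, for which the profile
$$
\big((C,S_0),\,U-\sigma_0S_0\big),\qquad\big(A,\,W-\bar\eta(A)\big)
$$
is attainable. Its weights have second moment $\sigma_1^2$ and the same value of $\chi$. Inequality (5) then provides a standard Gaussian $S_1$, independent of $(C,S_0)$, with
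$$
\alpha\,\mathbb E(U-\sigma_0S_0-\sigma_1S_1)^2\le\chi^2=\alpha\,\mathbb Ef^2.
$$

The variable $S=\sqrt t\,S_0+\sqrt{1-t}\,S_1$ is standard Gaussian and independent of $C$. The last display says that it is optimally coupled to $U$. By (F1), $U=\sigma S+f(C,S)$. The two functions in the representation (4) of the new profile are therefore
$$
f\big(C,\sqrt t\,S_0+\sqrt{1-t}\,S_1\big)\qquad\text{and}\qquad\eta-\bar\eta .
$$
This profile is extremal, and its generating functions are those in (a).

### 2. Operation (b)

Let $\bar f(C)=\mathbb E[f\mid C]=\mathbb E[U\mid C]$, $\chi_0^2=\alpha\,\mathbb E\bar f^2=\tau\chi^2$ and $\chi_1^2=(1-\tau)\chi^2$. We may assume $\tau>0$. Put $\mathbf e=(\bar f(c_i))_i$ and $\hat{\mathbf e}=\mathbf e/\|\mathbf e\|$. With a fresh standard Gaussian $\boldsymbol\zeta\in\mathbb R^d$, set
$$
\mathbf g^0=Z^\top\hat{\mathbf e},\qquad Z'=Z+\hat{\mathbf e}(\boldsymbol\zeta-\mathbf g^0)^\top .
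$$
This is again a new instance, now with column marks $(a_j,g_j^0)$.

When some $\mathbf w$ gives a profile at distance less than $\varepsilon$ from $\Pi$, take the first such vector in an enumeration of $\mathbb Q^d$. It is independent of $\boldsymbol\zeta$, so $\boldsymbol\zeta\cdot\mathbf w/\sqrt d$ is bounded in probability. With $\mathbf u=Z\mathbf w/\sqrt d$, we have
$$
\frac{Z'\mathbf w}{\sqrt d}=\mathbf u-\hat{\mathbf e}\,(\hat{\mathbf e}\cdot\mathbf u)+\hat{\mathbf e}\,\frac{\boldsymbol\zeta\cdot\mathbf w}{\sqrt d},
\qquad
\frac{\mathbf g^0\cdot\mathbf w}d=\frac{\hat{\mathbf e}\cdot\mathbf u}{\sqrt d}.
$$
By (F2), $\mathbf e\cdot\mathbf u/n=\mathbb E\bar f^2+o(1)$. So the first expression is within $\sqrt n\,o(1)$ of $\mathbf u-\mathbf e$, and the second is $\chi_0+o(1)$.

By (F3), there is a coupling of $(A,W)$ with a standard Gaussian $G_0$, independent of $A$, such that $\mathbb E[G_0W]=\chi_0$ and the profile
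$$
\big(C,\,U-\bar f(C)\big),\qquad\big((A,G_0),\,W\big)
$$
is attainable. Its first function in (4) is $f-\bar f$, and $\alpha\,\mathbb E(f-\bar f)^2=\chi_1^2$. Inequality (5) provides a standard Gaussian $G_1$, independent of $(A,G_0)$, with $\mathbb E[G_1W]\ge\chi_1$.

Then $G=\sqrt\tau\,G_0+\sqrt{1-\tau}\,G_1$ satisfies $\mathbb E[GW]\ge\chi$. By (F1), $W=\eta(A,G)$, and so $\mathbb E[G_1W]=\chi_1$. The new profile is extremal, and its generating functions are those in (b). ∎

## Appendix D: Sufficiency in Theorem 3

We use the following form of state evolution [17]. Let $\phi(c,s)$ and $\eta(a,g)$ be Lipschitz, with $\mathbb E\phi^2=\mathbb E\eta^2=1$ and generating functions $\Psi,\Theta$. Start from an independent standard Gaussian vector $\mathbf g^0$ and from $\boldsymbol\phi^0=0$. Iterate
$$
\begin{aligned}
\mathbf w^k&=\eta(\mathbf a,\mathbf g^k), & \mathbf s^{k+1}&=Z\mathbf w^k/\sqrt d-\alpha^{-1/2}\,\mathbb E[G\eta]\,\boldsymbol\phi^k,\\
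\boldsymbol\phi^{k+1}&=\phi(\mathbf c,\mathbf s^{k+1}), & \mathbf g^{k+1}&=Z^\top\boldsymbol\phi^{k+1}/\sqrt n-\alpha^{1/2}\,\mathbb E[S\phi]\,\mathbf w^k .
\end{aligned}
$$
For fixed $k\ge1$, the empirical laws of $(a_j,g_j^k)$ and $(c_i,s_i^k,s_i^{k+1})$ converge in $W_2$, in probability, to those of $(A,G)$ and $(C,S,S')$. Here $S,S'$ are jointly Gaussian, standard and independent of $C$. Their correlation $t_k$ satisfies $t_1=\Theta(0)$ and $t_{k+1}=\Theta(\Psi(t_k))$.

Suppose that $\Psi'(1)\Theta'(1)<1$. This recursion is then a contraction, so $t_k\to1$. As $d\to\infty$ and then $k\to\infty$, the profile of $(\mathbf w^k,Z\mathbf w^k/\sqrt d)$ tends to
$$
\big(C,\ S+\alpha^{-1/2}\,\mathbb E[G\eta]\,\phi(C,S)\big),\qquad\big(A,\ \eta(A,G)\big).\tag{11}
$$

An extremal profile with $\sigma=1$ has the form (11), with $\phi=\sqrt\alpha f/\chi$. Since (11) is continuous in $(\phi,\eta)\in L^2\times L^2$, it suffices to approximate this pair by normalized Lipschitz pairs with $\Psi'(1)\Theta'(1)<1$.

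If $\Psi'(1)=0$, approximate $\phi$ by functions of $c$ alone, and $\eta$ arbitrarily. Otherwise both factors in (6) are positive, and $\Lambda\le1$ makes both finite. Replace $\phi$ by $\sqrt{1-\nu}\,\phi+\sqrt\nu\,\zeta$, where $\zeta$ is an additional Gaussian row mark. This multiplies $\Lambda$ by $1-\nu$. Now approximate both functions, together with their Gaussian derivatives, in $L^2$ by Lipschitz functions. Letting $\nu\to0$ finishes the proof. ∎

## Appendix E: Proofs of Proposition 1 and Theorem 1

### 1. Proof of Proposition 1

Fix $\varepsilon$ and take the corresponding $\delta$. Apply (9) with $x=0$ to the pairs with $\mathbf w\in\mathcal S_{q,m}$, $\mathcal J\le\mathcal E+\delta$, and profile at distance at least $2\varepsilon$ from $\Pi$. It follows that, with probability tending to one, every $\mathbf w\in\mathcal S_{q,m}$ with $\mathcal J(\mathbf w,Z\mathbf w/\sqrt d)\le\mathcal E+\delta$ has profile within $2\varepsilon$ of $\Pi$.

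If $\Lambda>1$ and $\varepsilon$ is small, Theorem 3 shows that with probability tending to one no such $\mathbf w$ exists.

If $\Lambda\le1$, Theorem 3 provides vectors whose profiles tend to $\Pi$. Since $q>m^2$, a change of norm $o(\sqrt d)$ puts them in $\mathcal S_{q,m}$. This does not alter the limiting profile, because $\|Z\|_{\rm op}=O(\sqrt d)$. The objective is continuous in $W_2$, so $\mathcal L\le\mathcal E+o(1)$. By the first paragraph the profiles of the minimizers tend to $\Pi$, and hence $\mathcal L\to\mathcal E$. ∎

### 2. Proof of Theorem 1

The ridge term is constant on $\mathcal S_{q,m}$, so we take $\lambda=0$. Put $\chi=\sqrt{q-m^2}$ and
$$
U=\frac{p(h)-m-bY}{\sqrt\Delta},\qquad W=mA+\chi G .
$$
Then $f=(p(h)-h)/\sqrt\Delta$, and (2) says that this profile $\Pi$ is extremal. We have $\Theta'(1)=\chi^2/q$ and $\Psi'(1)=\alpha q\,\mathbb E(1-p')^2/\chi^2$, so (6) agrees with (3).

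It remains to show that $\Pi$ is selected. It suffices to treat deterministic sequences for which the empirical laws of $(y_i,s_i)$ and $(v_j^*,g_j)$ converge in $W_2$ to their population laws. Take pairs satisfying (7) with $\limsup\mathcal J\le\mathcal E_0$. We show that their profiles tend to $\Pi$.

Let $X=\mathbf g\cdot\mathbf w/d\ge0$. Expanding the square gives
$$
\|\mathbf w-m\mathbf v^*-\chi\mathbf g\|^2/d=2\chi(\chi-X)+o(1),\tag{12}
$$
so $\limsup X\le\chi$. Put $h_i=m+by_i+\sqrt{\Delta q}\,s_i$ and $t_i=m+by_i+\sqrt\Delta\,u_i$. By (7), $\|\mathbf t-\mathbf h\|^2/d\le\Delta X^2$.

The empirical laws of $(y_i,h_i,t_i)$ are therefore tight. By Fatou's lemma and (2), any weak limit $(Y,h,T)$ satisfies
$$
\mathbb E(T-h)^2\le\mathbb E(p(h)-h)^2,\qquad\mathbb E\ell(T)\le\mathbb E\ell(p(h)).
$$
But $p(h)$ is almost surely the unique minimizer of $\ell(t)+(t-h)^2/(2\gamma)$, so $T=p(h)$.

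Consequently $\|\mathbf t-\mathbf h\|^2/d\to\Delta\chi^2$ and $X\to\chi$. The first limit upgrades weak convergence to $W_2$ convergence for the rows. The second, with (12), gives it for the columns. ∎

## Appendix F: Proof of Theorem 2

The function $D(h)=p(h)-h$ is non-negative, non-increasing and 1-Lipschitz. Write $x_-=\max(-x,0)$.

### 1. The case $\alpha\le2$

Gaussian integration by parts, the Cauchy–Schwarz inequality and (2) give
$$
\Lambda\le\alpha\,\mathbb E|D'|=-\frac{\alpha\,\mathbb E[SD]}{\sqrt{\Delta q}}\le\frac{\alpha\,\mathbb E[S_-D]}{\sqrt{\Delta q}}\le\sqrt{\frac\alpha2\Big(1-\frac{m^2}q\Big)}\le1 .
$$

### 2. The case $\alpha>2$

Put $\mu=\beta/\sqrt\Delta$, so that $h=\sqrt{\Delta q}\,(\mu+S)$. Take $\beta>0$ so small that
$$
\alpha\,\mathbb E(\mu+S)_-^2>1-\beta^2,\qquad(1+\mu/\sqrt2)(1-\beta^2)>1.\tag{13}
$$

*Admissibility.* As $\gamma$ runs from $0$ to $\infty$, $p(h)$ increases continuously from $h$ to $\max(h,t_0)$, where $t_0\in(-\infty,\infty]$ is the first minimizer of $\ell$. The first inequality in (13) thus shows that (2) has a solution for large $q$.

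*The limit $q\to\infty$.* Let $\varphi_q(s)=D\big(\sqrt{\Delta q}\,(\mu+s)\big)/\sqrt{\Delta q}$. These functions are 1-Lipschitz, with $\alpha\,\mathbb E\varphi_q^2=1-\beta^2$ and $\Lambda=\alpha\,\mathbb E\varphi_q'^2$. Along any sequence $q\to\infty$, a subsequence converges locally uniformly and in $L^2$ to a function $\varphi$. Along it, $\liminf\Lambda\ge\alpha\,\mathbb E\varphi'^2$.

We claim that $\varphi(s)=0$ for $s>-\mu$. By (13) we cannot have $\varphi\ge(\mu+s)_-$ everywhere, so $\mu+s_0+\varphi(s_0)<0$ for some $s_0$. At this point $p\to-\infty$, where the subgradients of $\ell$ are bounded away from zero. Since $D=\gamma|\ell'(p)|$ for some subgradient $\ell'(p)$, the ratio $\gamma/\sqrt q$ stays bounded. For $s>-\mu$ we have $p\ge h\to+\infty$, hence $\ell'(p)\to0$. The claim follows.

*A Hardy inequality.* Regard $\varphi$ as a function of $x=-\mu-s>0$. It is Lipschitz and vanishes at $x=0$. Put $\pi(x)=e^{-(x+\mu)^2/2}$ and $k(x)=1/x+\mu/4$. Expanding $\int_0^\infty(\varphi'-k\varphi)^2\pi\ge0$ and integrating by parts gives
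$$
\int_0^\infty\varphi'^2\,\pi\ \ge\ \int_0^\infty\Big(1+\frac\mu{2x}+\frac{\mu x}4+\frac{3\mu^2}{16}\Big)\varphi^2\,\pi\ \ge\ \Big(1+\frac\mu{\sqrt2}\Big)\int_0^\infty\varphi^2\,\pi .
$$
Therefore $\liminf_{q\to\infty}\Lambda\ge(1+\mu/\sqrt2)(1-\beta^2)>1$. ∎
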